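# WHY DO TASK EXCLUSIONS ADD UP? A SHORT PROOF OF FRACTIONAL-COVER SPECIFICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping tasks limit how much a learned block can depend on the other latent factors. The fractional-cover specificity theorem gives the best such limit available from local variance constraints. Its original proof uses the functional-ANOVA decomposition and linear-programming duality. We prove the full theorem without invoking either. The blocks are revealed in one fixed order, and a single telescoping sum of squares is applied to the learned block and to its residual given each task's support. The two have identical increments at every coordinate that the task excludes, which yields the covering bound. For sharpness, one least-squares minimization on a simplex produces the extremal function. The argument also shows that a single fitted model attains the bound, and that conditional independence in a suitable order can replace independence.

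## 1 INTRODUCTION

A task that ignores some latent factors restricts their influence on the learned blocks it uses. Different tasks ignore different factors, so these restrictions have to be combined. Anonymous (2026, Theorem 4) showed that a fractional cover of the excluded factors combines them optimally. That proof splits a function of $B$ blocks into $2^B$ orthogonal components, although the extremal function needs only one coefficient for each nuisance block. This suggests a question: *can those $B-1$ numbers be read directly from an arbitrary function?*

They can. Reveal the target block first, then the others one at a time, and let $u_c$ be the variance explained when block $c$ is revealed. These numbers sum to the nuisance variance. Subtracting a function that does not involve block $c$ leaves $u_c$ unchanged. Subtracting the best predictor from a task's support therefore preserves all the $u_c$ that the task excludes, and the squared residual bounds their sum. This observation replaces the whole decomposition.

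**What is borrowed, and what is new.** The theorem, the resampling estimate for a single task, and the additive form of the extremizer are due to Anonymous (2026). The inequality that combines tasks is a variance form of Shearer's inequality. Inequalities of this type have been proved by ANOVA (Efron & Stein, 1981; Madiman & Barron, 2007) and by chain rules with submodularity. The second method goes back to Llewellyn and Radhakrishnan; see Madiman & Tetali (2010), and see Caputo et al. (2015) and Guo & Pan (2027, Lemma 2.3) for entropy under product measures. Revealing coordinates in order is also the textbook route to the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1), and ordered increments serve as feasible vectors in Edmonds (1970) and Shapley (1971). Proving duality statements through sums of squares is classical (Brown & von Neumann, 1950; Dax, 1997). Our contribution is the shorter proof. Applying one ordered expansion to the task residuals removes both the ANOVA construction and the submodularity lemma. Section 4 compares the routes.

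## 2 SETUP: SIGNATURE ERRORS AND COVERS

Let $Z=(Z_1,\dots,Z_B)$ have independent blocks $Z_c\in\mathbb R^{d_c}$, with $B\ge2$. All maps are measurable and all norms are Euclidean. For a square-integrable scalar or vector function $F=F(Z)$ and $S\subseteq[B]$, write

$$V_S(F)=\mathbb E\|F-\mathbb E[F\mid Z_S]\|^2=\mathbb E\|F\|^2-\mathbb E\|\mathbb E[F\mid Z_S]\|^2. \tag{1}$$

The second equality is Pythagoras' identity. For scalar $F$, this quantity is $\mathbb E\operatorname{Var}(F\mid Z_S)$.

Let $h=(h_1,\dots,h_B)$ be a representation. Number the blocks so that the target is $b=1$, and assume $h_1(Z)$ is square integrable. Its nuisance variance is $V_{\{1\}}(h_1)$.

There are finitely many tasks. Task $t$ has a nonempty support $S_t\subseteq[B]$, a true signature $r_t$, and a fitted signature $\widetilde r_t$ whose inverse is $L_t$-Lipschitz on its image:

$$\|y-y'\|\le L_t\|\widetilde r_t(y)-\widetilde r_t(y')\|. \tag{2}$$

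Its signature error and cost are

$$e_t(z)=\widetilde r_t(h_{S_t}(z))-r_t(z_{S_t}),\qquad a_t=L_t^2\,\mathbb E\|e_t(Z)\|^2. \tag{3}$$

A task of infinite cost constrains nothing and is discarded. Sums over $t$ run over $\mathcal T=\{t:1\in S_t\}$, and sums over $c$ run over $\{2,\dots,B\}$. A *cover* is a vector $w\ge0$ with $\sum_{t:\,c\notin S_t}w_t\ge1$ for every $c\ge2$. Define

$$\mathcal C(a)=\min\Big\{\sum_t w_ta_t:\ w\text{ is a cover}\Big\}, \tag{4}$$

and set $\mathcal C(a)=+\infty$ if no cover exists. If one exists, the minimum is attained, since weights can be truncated at one.

## 3 THE SHARP BOUND FROM ONE TELESCOPING SUM

**Theorem 1** (Fractional-cover specificity; Anonymous, 2026). *In the setting of Section 2,*

$$\mathbb E\|h_1-\mathbb E[h_1\mid Z_1]\|^2\le\mathcal C(a). \tag{5}$$

*More generally, for arbitrary numbers $a_t\ge0$, every square-integrable $H=H(Z)$ with*

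$$V_{S_t}(H)\le a_t\qquad(t\in\mathcal T) \tag{6}$$

*satisfies $V_{\{1\}}(H)\le\mathcal C(a)$. On independent standard-normal blocks, every finite $v\in[0,\mathcal C(a)]$ equals $V_{\{1\}}(H)$ for some scalar additive $H$ satisfying Eq. (6). Hence $\mathcal C(a)$ is the smallest universal bound implied by Eq. (6), and an additive function attains it whenever it is finite.*

*Proof.* **Step 1: $h_1$ satisfies Eq. (6).** Fix $t\in\mathcal T$, and form $Z'$ from $Z$ by independently redrawing the blocks outside $S_t$. Given $Z_{S_t}$, the vectors $Z$ and $Z'$ are i.i.d., so $V_{S_t}(F)=\frac12\mathbb E\|F(Z)-F(Z')\|^2$ for every square-integrable $F$. The term $r_t$ cancels in $e_t(Z)-e_t(Z')$. Since $1\in S_t$, Eq. (2) gives

$$\|h_1(Z)-h_1(Z')\|\le L_t\|e_t(Z)-e_t(Z')\|.$$

Squaring and averaging yields $V_{S_t}(h_1)\le L_t^2V_{S_t}(e_t)\le a_t$.

**Step 2: Eq. (6) implies the bound.** Put $P_cF=\mathbb E[F\mid Z_1,\dots,Z_c]$ and $D_c=P_c-P_{c-1}$. By Pythagoras, $\mathbb E\|D_cF\|^2=\mathbb E\|P_cF\|^2-\mathbb E\|P_{c-1}F\|^2$. These terms telescope:

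$$\sum_c\mathbb E\|D_cF\|^2=V_{\{1\}}(F)\le\mathbb E\|F\|^2. \tag{7}$$

Let $u_c=\mathbb E\|D_cH\|^2$ and $G_t=\mathbb E[H\mid Z_{S_t}]$. By independence, $P_c$ integrates out the blocks after $c$, and $P_{c-1}$ also integrates out $Z_c$. If $c\notin S_t$, then $G_t$ does not involve $Z_c$, so $D_cG_t=0$. Eq. (7) for $F=H-G_t$ now gives

$$\sum_{c\notin S_t}u_c=\sum_{c\notin S_t}\mathbb E\|D_c(H-G_t)\|^2\le\mathbb E\|H-G_t\|^2\le a_t. \tag{8}$$

For any cover $w$, Eq. (7) for $F=H$ then gives

$$V_{\{1\}}(H)=\sum_cu_c\le\sum_tw_t\sum_{c\notin S_t}u_c\le\sum_tw_ta_t.$$

Thus $V_{\{1\}}(H)\le\mathcal C(a)$. Together with Step 1, this proves Eq. (5).

**Step 3: attainment.** Choose $u$ in the compact simplex $\{u\ge0:\sum_cu_c=v\}$ to minimize the continuously differentiable function

$$\frac12\sum_tw_t^2,\qquad\text{where}\quad w_t=\max\Big\{0,\ \sum_{c\notin S_t}u_c-a_t\Big\}.$$

Its derivative in $u_c$ is $m_c=\sum_{t:\,c\notin S_t}w_t$. Let $m=\min_cm_c$. Whenever $u_c>0$ we have $m_c=m$, since otherwise moving a little mass from $c$ to a coordinate with derivative $m$ would lower the function. Also $mv\le\sum_tw_ta_t$. This is clear if $m=0$. If $m>0$, it holds because $w/m$ is a cover and $v\le\mathcal C(a)$. Therefore

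$$\sum_tw_t^2=\sum_tw_t\Big(\sum_{c\notin S_t}u_c-a_t\Big)=\sum_cu_cm_c-\sum_tw_ta_t=mv-\sum_tw_ta_t\le0,$$

so every $w_t$ is zero. Let $\xi_c$ be the first coordinate of the standard-normal block $Z_c$, and take $H=\xi_1+\sum_c\sqrt{u_c}\,\xi_c$. Then $V_{S_t}(H)=\sum_{c\notin S_t}u_c\le a_t$ for all $t\in\mathcal T$, and $V_{\{1\}}(H)=v$. □

The proof of the theorem is complete. The next two corollaries reuse its steps.

### 3.1 EQUALITY IN A SINGLE FITTED MODEL

Anonymous (2026) claims optimality for the constraints in Eq. (6), and does not claim that one fitted model realizes an arbitrary error vector. Adding constant offsets to that paper's shear example gives such a model.

**Corollary 2** (Attainment at every error vector). *Let the blocks be independent standard normals. Prescribe $L_t>0$ and $\epsilon_t\ge0$ for every task, put $a_t=L_t^2\epsilon_t^2$, and suppose $\mathcal C(a)<\infty$. There exist an invertible linear $h$ and invertible affine signatures with fitted inverse constants $L_t$, errors $\mathbb E\|e_t\|^2=\epsilon_t^2$, and equality in Eq. (5).*

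*Proof.* Take $u$ and $H$ from Step 3 with $v=\mathcal C(a)$. Let $h$ be the shear that replaces the coordinate $\xi_1$ by $H$ and fixes all other coordinates. Then $V_{\{1\}}(h_1)=\mathcal C(a)$.

For each task, $\mathbb E[h_{S_t}\mid Z_{S_t}]=M_tZ_{S_t}$, where $M_t$ is a shear or the identity. The variance $V_{S_t}(h_{S_t})$ is $\sum_{c\notin S_t}u_c$ if $1\in S_t$ and zero otherwise, so it is at most $a_t$. Choose a constant vector $s_t$ with $\|s_t\|^2=a_t-V_{S_t}(h_{S_t})$, and set

$$\widetilde r_t(y)=y/L_t,\qquad r_t(y)=(M_ty-s_t)/L_t.$$

Then $L_te_t=(h_{S_t}-M_tZ_{S_t})+s_t$. The first summand has mean zero, so $L_t^2\,\mathbb E\|e_t\|^2=a_t$. □

Read as reference-class log odds, these signatures define smoothly embedded categorical heads with $1+\sum_{j\in S_t}d_j$ classes.

### 3.2 HOW MUCH INDEPENDENCE IS USED

**Corollary 3** (Ordered conditional independence). *The upper bounds of Theorem 1 hold for dependent blocks if, for each $t\in\mathcal T$ and $c\notin S_t$, the block $Z_c$ is conditionally independent of $Z_{S_t}$ given $Z_1,\dots,Z_{c-1}$.*

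*Proof.* In Step 1, take $Z'$ to be a conditionally independent copy of $Z$ given $Z_{S_t}$. In Step 2, independence is used only to obtain $P_cG_t=P_{c-1}G_t$ for $c\notin S_t$, and the hypothesis gives this identity. □

For example, the hypothesis holds for every support pattern when the nuisance blocks are independent given the target.

## 4 COMPARISON WITH EARLIER PROOFS AND SCOPE

The main simplification is Step 2. Table 1 lists what each route must establish before it can sum against a cover.

Table 1: Routes from the local constraints in Eq. (6) to the covering bound.

| Route | Expansion | Further ingredients |
|---|---|---|
| Functional ANOVA | $2^B$ components | Construction, mutual orthogonality, and a formula for each conditional variance |
| Chain rule for variance | One global chain and one for each task | Submodularity of $A\mapsto V_{[B]\setminus A}(H)$, to compare the chains term by term |
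| Shearer's inequality for entropy | One global chain and one for each task | Convexity of relative entropy, linearization, and approximation in $L^2$ |
| Step 2 | One chain of $B-1$ increments | Integrating out an absent variable changes nothing |

**Why one chain suffices.** In ANOVA terms, $u_c$ is the total variance of the components whose largest index is $c$. Eq. (8) bounds these totals without constructing the components. Chain-rule proofs also work with ordered increments, but they change the conditioning from task to task and need an inequality to compare the results. Step 2 keeps the conditioning fixed and changes the function, so the comparison is the identity $D_cH=D_c(H-G_t)$.

**Relation to Efron–Stein.** The textbook martingale proof bounds each increment separately, by exchanging conditional expectations and applying Jensen's inequality. Here that gives $u_c\le a_t$ for each $c\notin S_t$, so a task is charged once for every block it excludes. Eq. (8) charges the task once for all of them and omits the Jensen step.

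**What sharpness requires.** Suppose $H$ satisfies Eq. (6) and attains $\mathcal C(a)$. By Eq. (8), its increments form a feasible point of the dual of Eq. (4) with value $\mathcal C(a)$. Sharpness therefore contains strong duality for this program. The original proof cites that duality, whereas Step 3 proves it from one first-order condition and treats the infeasible case at the same time.

**Limitations.** Step 1 is the original resampling argument, written out in full. Step 3 is longer than a citation of duality and is included to make the proof self-contained. Our account of the original proof rests on the sketch in its main text, as the supplement was not available to us. The bound still involves population signature errors and is not a finite-sample certificate.

## 5 CONCLUSION

Task exclusions add up because removing a task's best predictor leaves every excluded increment unchanged. Pythagoras' identity converts this fact into the fractional-cover bound, and a least-squares minimizer supplies the additive function that attains it.

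## REPRODUCIBILITY STATEMENT

All proofs appear in full above. They rely on no computation and on none of the cited results.

## AI-USE DISCLOSURE

This note, including its proofs, was written by an AI model. The proofs have not been checked with a proof assistant.
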